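\documentclass[10pt]{article}
\usepackage[margin=1.9cm]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\l{\lambda}
\def\d{\delta}
\def\g{\gamma}
\def\o{\omega}
\def\ts{t_{\mathrm{st}}}
\newcommand{\ind}[1]{I_{\{#1\}}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\title{Duration of starvation and algebraic decay of positional order\\ in dense planar random-access networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider random-access networks on a large two-dimensional torus, in which users interfere within unit distance and have a common activation rate. Let $\rho$ be the user density and $z$ the total activation rate per unit area. Suppose that $z$ is large and that the users are evenly spread down to distances $\exp(-(\log z)^{28})$. We show that, from the worst initial state, the time for which half of the users can be starved lies between $z^{1/100}$ and $\exp((\log z)^{30})\log\rho$, however large the torus is. The upper bound rests on a quantitative Mermin--Wagner theorem, which also yields power laws for the planar hard-disk model. At every fugacity $z$ and every nonzero wave vector, correlations of the positional order parameter decay at least as a power of the distance. For the stationary birth-and-death dynamics on a torus they decay at least as a power of time, up to times equal to the side length. For a fixed wave vector and large $z$, both exponents are at least $(\log z)^{-27}$.
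\end{abstract}

\noindent\textbf{Keywords:} wireless random-access networks; starvation phenomena; hard disks; Mermin--Wagner theorem; decay of correlations.

\section{Introduction}
We study a finite set $V$ of users that share a wireless channel by carrier sensing. Pairs of users that cannot transmit together are the edges of a \textit{conflict graph}. A user is \textit{unblocked} when neither it nor any neighbor is active. Unblocked users activate at rate $\nu$, and active users deactivate at rate one. The set $X(t)$ of active users is a reversible Markov process on the collection $\Omega$ of independent sets, with stationary distribution $\pi(\o)\propto\nu^{|\o|}$~\cite{BKMS}.

Zocca, Borst and van Leeuwaarden~\cite{ZBL} asked how long a dense network with aggressive users can keep some of them off the channel. They represented dense networks by complete partite graphs, and found that starvation lasts for a time of order $\nu^{n-1}$ when a component with $n$ users holds the channel. On square grids the exponent of the transition time grows linearly with the side length~\cite{NZB}. This locking of large networks has motivated protocols that interrupt all transmissions periodically~\cite{LM}.

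A wireless network, however, becomes dense when many users are placed within one interference range. Such networks have been studied in mean-field limits~\cite{CBLW}. Their conflict graph is not complete partite, and the active users resemble a system of hard disks whose fugacity $z$ is the total activation rate per unit area. When $z$ is large the disks pack tightly, and a user starves for as long as the packing around it stays in the wrong place. The question of~\cite{ZBL} thus becomes the question of how long positional order survives among hard disks.

It is classical that positional order is unstable in two dimensions~\cite{M,FP}. For hard disks, Richthammer proved that all Gibbs measures are translation invariant~\cite{R07}. He later showed that disks at the center of a box of side $R$ fluctuate by at least a constant times $z^{-1}\sqrt{\log R}$~\cite{R16}. This bound reaches one disk diameter only when $R=\exp(Cz^2)$, and it concerns equilibrium only. Simulations indicate that positional correlations in the solid phase decay algebraically~\cite{BK}. Algebraic upper bounds are known for lattice spin systems~\cite{MS,ISV}, but we know of none for hard disks at high fugacity.

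In the present paper we prove such bounds, in space and in time. We also reduce the length at which positional order is provably lost from $\exp(Cz^2)$ to $\exp((\log z)^{C})$. For sufficiently dense planar networks, this gives an upper bound on the duration of starvation that is quasi-polynomial in $z$ and does not depend on the area. We complement it with a polynomial lower bound.

The proof deforms the packing slowly in space. Our deformation is a simplified version of Richthammer's~\cite{R07,R16}, whose method was also adapted to random surfaces by Mi\l o\'s and Peled~\cite{MP}. We add three ingredients. First, chains of disks with gaps below $(\log z)^{-9}$ do not percolate. The argument in~\cite{R16} needs gaps of order $1/z$, whereas gaps below any fixed constant do percolate for large $z$~\cite{Mag}. Second, the deformation can be carried out by single activations and deactivations at polynomial cost. Third, the resulting estimate applies to signed measures, so it can be iterated over many scales.

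\section{Model description}
Place the users on a flat square torus of side $L$, and let two users conflict when their distance is at most one. Put
\[
\rho=|V|/L^2,\qquad z=\rho\nu,\qquad \l=\log z.
\]
Throughout, $C$ denotes an absolute constant whose value may change, and $\l_0$ is a sufficiently large absolute constant. We call the network \textit{dense} if $\l\ge\l_0$, $L\ge\exp(\l^{28})$, and the torus can be tiled by squares of side
\[
h\le h_0:=\exp(-\l^{28}),
\]
each containing between $(1-h)\rho h^2$ and $(1+h)\rho h^2$ users. The tiling condition holds for a square grid of users if $\rho\ge Ch^{-4}$, whatever the area. It holds with high probability for independent uniform locations if $\rho\ge Ch^{-4}\log(L/h)$. In a dense network the aggregate rate $z$ is large, while the individual rate $\nu$ is less than one. This differs from the regime in~\cite{ZBL}, where the graph is fixed and $\nu\to\infty$.

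We divide each square into parts of equal area, one for each of its users, and call these the \textit{cells} of the users. The area $a_v$ of the cell of $v$ satisfies $|1/(\rho a_v)-1|\le h$.

Let $\rho_*=2/\sqrt3$. By Thue's packing theorem~\cite{FT}, at most $\rho_*L^2$ users can be active together. Hence no scheduling rule has an average throughput above the \textit{fair share} $\rho_*/\rho$. Define the \textit{service} offered to $v$ as
\[
S_v(t):=\frac z{\rho_*}\int_0^t\ind{v\text{ is unblocked in }X(s)}\,ds.
\]
The number of transmissions started by $v$ has compensator $(\rho_*/\rho)S_v(t)$, so that $S_v(t)=t$ corresponds to exactly the fair share. The \textit{starvation time} is
\[
\ts:=\sup\Big\{t>0:\ \max_{\o\in\Omega}\frac1{|V|}\sum_{v\in V}\P_\o\big(S_v(t)\le t/2\big)\ge\frac12\Big\}.
\]

We now describe the hard-disk model. Let $B_r$ be the closed disk of radius $r$ about the origin. The \textit{gap} between two points $y,y'$ is $|y-y'|-1$. For a point set $\xi$, let $\chi(y,\xi)$ be the indicator that $y$ has a positive gap with every point of $\xi$. We write $\xi\cup y$ for the addition of a point and $\xi-u$ for a translate. On finite point sets we use the measure
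\[
\int f(\xi)\,d\xi:=\sum_{n\ge0}\frac1{n!}\int f(\{y_1,\dots,y_n\})\,dy_1\cdots dy_n.
\]
Let $U$ be a bounded region and $\zeta$ a configuration outside $U$. For $\sigma\subset U$, put $w(\sigma\mid\zeta)=z^{|\sigma|}$ if each point of $\sigma$ has a positive gap with every other point of $\sigma\cup\zeta$, and $w(\sigma\mid\zeta)=0$ otherwise. The \textit{Gibbs measure in $U$ with boundary condition $\zeta$} has density proportional to $w(\cdot\mid\zeta)$. An infinite-volume Gibbs measure is a law on configurations with positive gaps that has these conditional distributions.

On a torus, the \textit{birth-and-death dynamics} $(\xi_t)$ adds points at rate $z\chi(y,\xi)\,dy$ and removes each point at rate one. It is the continuum counterpart of $X(t)$, and is reversible with respect to the Gibbs measure on the torus.

\section{Main results}
Our first result bounds the mean shortfall in service, uniformly in time and in the initial state.

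\begin{thm}\label{t1}
There is an absolute constant $C_0$ such that, with $\varepsilon=C_0\l^{-1}\log\l$, every dense network satisfies
\[
\frac1{|V|}\sum_{v\in V}\E_\o\big[(1-\varepsilon)t-S_v(t)\big]^+\le\exp(\l^{29})\log\rho\qquad\text{for all }\o\in\Omega,\ t\ge0.
\]
\end{thm}

Our second result shows that complete starvation does occur on a polynomial time scale.

\begin{thm}\label{t2}
Every dense network has an initial state from which the expected fraction of users that are unblocked at some time in $[0,z^{1/100}]$ is at most $z^{-1/100}$.
\end{thm}

By Markov's inequality, the two theorems give
\begin{equation}\label{two}
z^{1/100}\le\ts\le z^{(\log z)^{29}}\log\rho
\end{equation}
for every dense network. In contrast with complete partite graphs and square grids, the size of the network does not enter the exponent.

Our third result concerns hard disks at an arbitrary fugacity. Fix a wave vector $k\in\R^2\setminus\{0\}$ and a Schwartz function $\psi$ whose Fourier transform is supported in $B_{|k|/4}$. The local \textit{positional order parameter} is
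\[
\Psi_x(\xi):=\sum_{y\in\xi}\psi(y-x)e^{ik\cdot y}.
\]
Configurations on a torus are extended periodically. For a rigid crystal with reciprocal vector $k$, and with $\int\psi\ne0$, the correlations of $\Psi$ would not decay.

\begin{thm}\label{t3}
Let $z>0$ and $\eta=\max\{\l_0,\log z,\pi/|k|\}^{-27}$. The following bounds hold for $R,t,L\ge2$, with a constant $C'$ that depends only on $k$ and $\psi$.
\begin{itemize}
\item[\rm(a)] For the Gibbs measure in $B_R$ with any boundary condition having positive gaps, $|\E\Psi_0|\le C'R^{-\eta}$.
\item[\rm(b)] For every infinite-volume Gibbs measure and all $x,x'\in\R^2$,
\[
\big|\E\,\Psi_x\overline{\Psi_{x'}}\big|\le C'(1+|x-x'|)^{-\eta}\qquad\text{and}\qquad
\E\Big|\sum_{y\in\xi\cap B_R}e^{ik\cdot y}\Big|^2\le C'R^{4-\eta}.
\]
\item[\rm(c)] For the stationary birth-and-death dynamics on the torus of side $L$,
\[
\big|\E\,\Psi_0(\xi_t)\overline{\Psi_0(\xi_0)}\big|\le C'\min\{t,L\}^{-\eta}.
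\]
\end{itemize}
\end{thm}

The second bound in (b) says that peaks of the structure factor grow at most like $R^{2-\eta}$, against $R^2$ for a Bragg peak. We have not optimized the powers of $\log z$.

\subsection*{Structure of the paper}
Section~\ref{s4} bounds the number of near-contacts in one region. In Section~\ref{s5} we use this bound to show that a distribution which almost satisfies detailed balance is almost translation invariant. Section~\ref{s6} iterates that estimate to prove Theorem~\ref{t3}, and Section~\ref{s7} proves Theorems~\ref{t1} and~\ref{t2}. Section~\ref{s8} lists what remains open. Two technical lemmas are proved in the appendices.

In Sections~\ref{s4} and~\ref{s5} we assume only that $\l\ge\l_0$ and $0<z\le e^\l$.

\section{Near-contacts within a single region}\label{s4}
Put $\ell=\l^2$, and let $\mu$ be the Gibbs measure in $B_{4\ell}$ with an arbitrary boundary condition. Two points form a \textit{$\g$-pair} if their gap is at most $\g$. The next lemma compares the cost of deleting a few points with the volume gained by separating many pairs.

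\begin{lem}\label{loosen}
Let $\ell\le r\le3\ell$ and $0<\g\le a\le1$, and let $j,n$ be integers with $1\le j\le n/2$. Let $E$ be the event that $B_r$ contains $n$ disjoint $\g$-pairs, and at most $j$ points of $B_r$ form an $a$-pair with a point outside $B_r$. There is an absolute constant $C_1$ such that, if $q:=C_1\ell^3\g/(an)\le1$, then
\[
\mu(E)\le e^{C(j\l+\ell)}q^{n/2}.
\]
\end{lem}
\begin{proof}
Put $n'=\lceil n/2\rceil$. Let $E_1$ be the event that $B_r$ contains $n'$ disjoint $\g$-pairs and no $a$-pair has exactly one point in $B_r$. Every configuration in $E$ arises from one in $E_1$ by adding at most $j$ points of $B_r$. Hence
\[
\mu(E)\le\sum_{i\le j}\frac{(z\pi r^2)^i}{i!}\,\mu(E_1)\le e^{Cj\l}\mu(E_1).
\]

Next put $\d=a/(6\ell)$. Given a configuration in $E_1$, multiply all its points in $B_r$ by $1+\d$. Each moves by at most $a/2$, and then has a gap larger than $\d$ with every other point. The result therefore lies in the following event $E_2$: there are $n'$ disjoint pairs in $B_{r+1}$, with lengths in $[1+\d,1+\d+2\g]$, whose points have gaps larger than $\d$ with all other points. The map preserves the number of points and has Jacobian at least one. A preimage is determined by specifying which of the at most $C\ell$ points in $B_{r+1}\setminus B_r$ were moved. Thus $\mu(E_1)\le e^{C\ell}\mu(E_2)$.

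Finally, tile the plane by squares of side $\d/4$ and condition on the set of occupied squares. Call an occupied square \textit{free} if it lies in $B_{4\ell-2}$ and is at distance more than one from every other occupied square. The points in free squares are conditionally independent and uniform. On $E_2$, the points of the $n'$ pairs lie in free squares. There are at most $C\ell^2$ pairs of occupied squares within distance $4$, so there are at most $(C\ell^2/n')^{n'}$ ways to choose $n'$ of them. For two given free squares, the distance between their points falls in the prescribed interval with probability at most $C\g/\d$. Hence $\mu(E_2)\le(C\ell^2\g/(\d n'))^{n'}\le q^{n/2}$.
\end{proof}

We apply the lemma twice. The first application finds a circle that is cheap to cut in the second.

\begin{prop}\label{tight}
The $\mu$-probability that $B_\ell$ contains at least $\ell/20$ disjoint $\l^{-9}$-pairs is at most $e^{-\ell}$.
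\end{prop}
\begin{proof}
Take $r=3\ell$, $a=1$, $\g=\l^{-4}$, $n=\lceil\l^3\rceil$ and $j=\lceil C\ell\rceil$. The condition involving $j$ then holds automatically, and $q\le C/\l$. So $B_{3\ell}$ contains $n$ disjoint $\l^{-4}$-pairs with probability at most
\[
e^{C\l^3}(C/\l)^{\l^3/2}\le e^{-2\ell}.
\]

Suppose that it does not. Each point belongs to a bounded number of $\l^{-4}$-pairs, so $B_{3\ell}$ contains at most $C\l^3$ such pairs. Each is split by at most two circles of integer radius about the origin. Hence some integer $r\in[\ell,2\ell]$ splits at most $C\l$ of them. Apply the lemma to each such integer, with $a=\l^{-4}$, $\g=\l^{-9}$, $n=\lceil\ell/20\rceil$ and $j=\lceil C\l\rceil$. Again $q\le C/\l$, and the total probability is at most $(\ell+1)e^{C\ell}(C/\l)^{\ell/40}\le e^{-2\ell}$.
\end{proof}

\section{Approximate translation invariance}\label{s5}
\subsection{Almost balanced densities}
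A \textit{density} is a real function $p$ of finite configurations that is integrable with respect to $d\xi$ and vanishes unless all mutual distances are at least $1/2$. We write $\|p\|$ for its $L^1$ norm. The marginal $p|_U$ is obtained by integrating out the points outside $U$. The \textit{defect}
\[
\Delta_R(p):=\int\!\!\int_{B_R}\big|p(\xi\cup y)-z\chi(y,\xi)p(\xi)\big|\,dy\,d\xi
\]
measures the failure of detailed balance in $B_R$. It is a seminorm, and
\begin{equation}\label{mono}
\Delta_R(p^\pm)\le\Delta_R(p),\qquad \Delta_R(p|_{B_s})\le\Delta_R(p)\quad\text{for }s\ge R+1.
\end{equation}
When $p$ is a probability density we write $\P$ for the corresponding law. The following lemma is proved in Appendix~\ref{aA}.

\begin{lem}\label{dlr}
Let $p$ be a probability density, and let $U\subset B_R$ be a disk or square of area $|U|\ge1$. Let $p^U$ be obtained by keeping the points outside $U$ and resampling those inside from the Gibbs measure. Then $\|p-p^U\|\le e^{C\l|U|}\Delta_R(p)$.
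\end{lem}

The aim of this section is the next proposition. Its error is multiplicative up to a term $e^{-2\l}$. This matters because a given user is unblocked with probability only of order $1/z$.

\begin{prop}\label{shift}
Let $r\ge e^\l$ and $R=r\exp(\l^{26})$, and let $p$ be a probability density. If $|u|\le\l$ and the event $A$ is determined by $\xi\cap B_r$, then
\[
\P(\xi-u\in A)\ge(1-2/\l)\P(A)-e^{-2\l}-R^C\Delta_R(p).
\]
\end{prop}

For the rest of the section fix $r$, $R$ and $p$, and write $\Delta=\Delta_R(p)$.

\subsection{A first-passage distance}
For $y\in\xi\cap B_R$ define
\[
D(y):=\min\Big\{|y_0|+\sum_{i=1}^n\big(|y_i-y_{i-1}|-1\big)\Big\},
\]
where the minimum is over chains of distinct points $y_0,\dots,y_n=y$ of $\xi\cap B_R$, with $n\ge0$. When the gaps in $B_R$ are positive, we have
\begin{equation}\label{lip}
D(y)\le|y|,\qquad|D(y)-D(y')|\le|y-y'|-1\quad\text{for }y\ne y'.
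\end{equation}
Put $g=R^{-4}$ and $K=C_2\l^9$, with $C_2$ a large absolute constant. Let $G$ be the event that every $y\in\xi\cap B_R$ satisfies both of the following conditions.
\begin{itemize}
\item[(G1)] Its gaps with all other points, and its distance from $\partial B_R$, exceed $g$.
\item[(G2)] $|y|\le K\max\{D(y),r\}$.
\end{itemize}

\begin{lem}\label{good}
$\P(G^c)\le e^{-3\l}+R^C\Delta$.
\end{lem}
\begin{proof}
The expected number of points violating (G1) is the integral of $p(\xi\cup y)$ over the violating pairs $(\xi,y)$. Replacing $p(\xi\cup y)$ by $z\chi(y,\xi)p(\xi)$ bounds it by $\Delta+CzR^2g\le\Delta+1/R$.

Call $x\in(\ell/10)\mathbb Z^2$ a \textit{site} if $x+B_{4\ell}\subset B_R$. A site is \textit{bad} if $x+B_\ell$ contains at least $\ell/20$ disjoint $\l^{-9}$-pairs. Apply Lemma~\ref{dlr} and Proposition~\ref{tight} to one site at a time. This shows that $n$ given sites at mutual distances above $8\ell$ are all bad with probability at most
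\[
e^{-\ell n}+ne^{C\l^5}\Delta.
\]
Put $m=2\lceil\log R\rceil$. A \textit{string} is a sequence of $m$ sites with mutual distances above $8\ell$ and consecutive distances at most $11\ell$. There are at most $R^C$ choices of a string together with half of its sites. Hence, except on an event of probability $1/R+R^C\Delta$, every string has fewer than $m/2$ bad sites. We show that this property and (G1) imply (G2).

Let $y\in\xi\cap B_R$ with $|y|>r$, and let $\Gamma$ be the polygonal path from the origin along an optimal chain to $y$. Declare its first segment \textit{open}, and also the part of each later segment that is more than $1/2$ from both endpoints. The open length of $\Gamma$ is $D(y)$. Stop $\Gamma$ when it first reaches $\partial B_{|y|/2}$.

Put $w_0=0$. As long as the endpoint of $\Gamma$ is more than $10\ell$ from $w_i$, let $w_{i+1}$ be the last point of $\Gamma$ at distance $10\ell$ from $w_i$. This gives points $w_0,\dots,w_M$ at mutual distances at least $10\ell$, with $M\ge|y|/(20\ell)-1\ge2m$. Let $x_i$ be a site nearest to $w_i$. Any $m$ consecutive $x_i$ form a string. For $i<M$, let $\Gamma_i$ be the part of $\Gamma$ from $w_i$ until it first reaches distance $\ell/2$ from $w_i$. These parts are traversed in disjoint time intervals.

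Suppose that the open length of $\Gamma_i$ is less than $\ell\l^{-9}/20$. Then each segment contributes length at most $2$ to $\Gamma_i$, so $\Gamma_i$ contains at least $\ell/4-3$ complete segments between points of $\xi$. Fewer than $\ell/20$ of these have a gap above $\l^{-9}$. Taking either the odd-numbered or the even-numbered segments, we find at least $\ell/20$ disjoint $\l^{-9}$-pairs in $x_i+B_\ell$. So $x_i$ is bad. It follows that
\[
D(y)\ge\Big\lfloor\frac Mm\Big\rfloor\cdot\frac m2\cdot\frac{\ell\l^{-9}}{20}\ge\frac{|y|}K.\qedhere
\]
\end{proof}

\subsection{The deformation}
Choose a smooth function $\tau:[0,\infty)\to[0,1]$ that equals one on $[0,2r]$, vanishes beyond $r\exp(\l^{26}/2)$, and satisfies $|\tau'(t)|\le3/(\l^{26}t)$. Fix a unit vector $e$. For $\xi\in G$ and $|s|\le3\l^3$, let $\Phi_s\xi$ be obtained by the moves
\[
y\longmapsto y+s\,\tau(D(y))\,e,\qquad y\in\xi\cap B_R.
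\]
Let $H$ be the set of configurations satisfying (G1) with $g/2$ in place of $g$.

\begin{lem}\label{map}
The map $\Phi_s$ is an injection from $G$ into $H$. There is a function $\beta$ on $G$, not depending on $s$, such that the Jacobian of $\Phi_s$ satisfies
\[
J_s\ge\exp\big(s\beta-C\l^{-8}s^2\big)\qquad\text{almost everywhere.}
\]
\end{lem}
\begin{proof}
By (G2), the points that move lie in $B_{R/4}$, and they stay in $B_{R/2}$. Since $|s\tau'|\le1/2$, inequality~\eqref{lip} shows that each gap involving a point of $B_R$ keeps at least half its size. Thus $\Phi_s\xi\in H$.

Suppose that $\Phi_s\xi=\Phi_s\xi'$. Label the points in $B_R$ so that $y_i$ and $y_i'$ have the same image, and let $D_i$ and $D_i'$ be their first-passage distances. Then $|y_i-y_i'|\le|D_i-D_i'|/2$. If $\xi\neq\xi'$, choose among the indices with $D_i\ne D_i'$ one that minimizes $\min\{D_i,D_i'\}$. Say $D_i<D_i'$. Every earlier point $y_j$ of an optimal chain to $y_i$ has $D_j<D_i$, and therefore $y_j=y_j'$. Using the same chain in $\xi'$ gives
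\[
D_i'\le D_i+|y_i-y_i'|\le D_i+(D_i'-D_i)/2,
\]
a contradiction.

Fix the points outside $B_R$ and the number of points inside. Each $D_i$ is a minimum of finitely many Lipschitz functions of the positions. Almost everywhere, its gradient is that of the cost of an optimal chain. This gradient involves only $y_i$ and points with smaller $D$, and its $y_i$-component is a unit vector $n_i$. If the points are ordered by $D_i$, the derivative of $\Phi_s$ is therefore block triangular, and
\[
J_s=\prod_i(1+sb_i),\qquad b_i:=\tau'(D_i)\,e\cdot n_i.
\]
By (G2), at most $CK^2t^2$ points have $D_i\le t$ when $t\ge r$. Summing over the at most $\l^{26}$ dyadic ranges on which $\tau'$ can be nonzero gives
\[
\sum_ib_i^2\le CK^2\l^{-26}\le C\l^{-8}.
\]
Put $\beta=\sum_ib_i$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$.
\end{proof}

For a Gibbs measure the density is constant along the deformation. The next lemma, proved in Appendix~\ref{aB}, shows that a small defect is an adequate substitute.

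\begin{lem}\label{slow}
Let $E\subset G$ and $|s|\le3\l^3$. If $J_t\ge1/3$ almost everywhere on $E$ for each $t$ between $0$ and $s$, then
\[
\int_E|p(\Phi_s\xi)-p(\xi)|\,d\xi\le R^C\Delta.
\]
\end{lem}

\subsection{Proof of Proposition~\ref{shift}}
Write $u=|u|e$, and let $E_1=G\cap\{\beta\le-\l^{-2}\}$. Take $s=-3\l^3$. On $E_1$ we have $J_t\ge e^{-1}$ for $t\in[s,0]$, and $J_s\ge e^{3\l-1}$. Changing variables and using Lemma~\ref{slow},
\[
1\ge\int_{E_1}p(\Phi_s\xi)J_s\,d\xi\ge e^{3\l-1}\big(\P(E_1)-R^C\Delta\big).
\]
Thus $\P(E_1)\le e^{1-3\l}+R^C\Delta$.

Now take $s=|u|$ and $E_2=(A\cap G)\setminus E_1$. On $E_2$ we have $J_t\ge1-2/\l$ for $t\in[0,s]$. The map $\Phi_s$ translates all points of $B_{2r}$ by $u$, and no other point enters $u+B_r$. Hence $\Phi_s\xi-u\in A$ for $\xi\in E_2$, and
\[
\P(\xi-u\in A)\ge\int_{E_2}p(\Phi_s\xi)J_s\,d\xi\ge(1-2/\l)\big(\P(A)-\P(G^c)-\P(E_1)\big)-R^C\Delta.
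\]
Lemma~\ref{good} completes the proof.\qed

\section{Proof of Theorem~\ref{t3}}\label{s6}
In this section $\l=\max\{\l_0,\log z,\pi/|k|\}$, and $C'$ denotes constants depending only on $k$ and $\psi$. Note that $|\Psi_x|\le C'$, and that the points outside $x+B_R$ contribute at most $C'R^{-2}$ to $\Psi_x$.

\begin{lem}\label{power}
For every density $p$, possibly signed, and every $R\ge e^{2\l}$,
\[
\Big|\int\Psi_0(\xi)p(\xi)\,d\xi\Big|\le C'\Big(R^{-1/(4\l^{26})}\|p\|+R^C\Delta_R(p)\Big).
\]
\end{lem}
\begin{proof}
Put $u=\pi k/|k|^2$, so that $|u|\le\l$, and let $(\nabla p)(\xi)=p(\xi+u)-p(\xi)$. The $L^1$ distance between two probability densities is twice their largest difference on an event. Apply Proposition~\ref{shift} to the normalized positive and negative parts of a density $q$, and use~\eqref{mono}. For $r\ge e^\l$ and $R'=r\exp(\l^{26})$ this gives
\begin{equation}\label{contract}
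\big\|(\nabla q)|_{B_r}\big\|\le e^{-1}\|q\|+(R')^C\Delta_{R'}(q).
\end{equation}

Define
\[
n=\Big\lfloor\frac{\log R}{4\l^{26}}\Big\rfloor,\qquad r_j=\sqrt R\,\exp\big(2(n-j)\l^{26}\big),\qquad q_j=(\nabla^jp)|_{B_{r_j}},\qquad 0\le j\le n.
\]
Then $r_0\le R$. For $j<n$ we have $q_{j+1}=(\nabla q_j)|_{B_{r_{j+1}}}$, and $R':=r_{j+1}\exp(\l^{26})\le r_j/2$. Moreover,
\[
\Delta_{R'}(q_j)\le\Delta_{R'}(\nabla^jp)\le2^j\Delta_{R'+j\l}(p)\le2^j\Delta_R(p).
\]
Iterating~\eqref{contract} therefore yields
\begin{equation}\label{iter}
\|q_n\|\le e^{-n}\|p\|+2^nR^C\Delta_R(p).
\end{equation}

Let $\varphi(y)=\psi(y)e^{ik\cdot y}$. Its Fourier transform is supported in $k+B_{|k|/4}$, where $k'\cdot u\in[3\pi/4,5\pi/4]$ and hence $|e^{-ik'\cdot u}-1|\ge3/2$. Define $\varphi_n$ by
\[
\hat\varphi_n(k')=(e^{-ik'\cdot u}-1)^{-n}\hat\varphi(k').
\]
The derivatives of $\hat\varphi_n$ up to order four are bounded uniformly in $n$, so $|\varphi_n(y)|\le C'(1+|y|)^{-4}$. Applying the operator $f\mapsto f(\cdot-u)-f$ to $\varphi_n$ a total of $n$ times gives $\varphi$. Consequently
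\[
\int\Psi_0(\xi)p(\xi)\,d\xi=\int\sum_{y\in\xi}\varphi_n(y)\,(\nabla^np)(\xi)\,d\xi.
\]
The points in $B_{\sqrt R}$ contribute at most $C'\|q_n\|$, and the others at most $C'R^{-1}2^n\|p\|$. Since $2^n\le R^{1/4}$, the lemma follows from~\eqref{iter}.
\end{proof}

To prove (a), let $p$ be the density of $\xi\cap B_R$. Then $\Delta_{R-1}(p)=0$, and Lemma~\ref{power} applies if $R-1\ge e^{2\l}$. For smaller $R$ the bound is trivial, because $R^{-\eta}\ge1/2$.

For (b), condition on the points outside the disk of radius $|x-x'|/2$ about $x$. They determine $\Psi_{x'}$ up to an error $C'|x-x'|^{-2}$, so the first bound follows from (a). For the second we may choose $\psi$ with $\int\psi=1$. Then
\[
\Big|\sum_{y\in\xi\cap B_R}e^{ik\cdot y}-\int_{B_R}\Psi_x\,dx\Big|\le C'R,
\]
and it remains to integrate the first bound over $x,x'\in B_R$.

For (c), let $\mu$ be the Gibbs measure on the torus and $P_t$ the semigroup. Let $f$ be the real or imaginary part of $P_t\overline{\Psi_0}$. By reversibility it suffices to bound $\mu(f\Psi_0)$. We have $|f|\le C'$, and the spectral theorem bounds the Dirichlet form:
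\[
z\int\!\!\int\chi(y,\xi)\,|f(\xi\cup y)-f(\xi)|^2\,dy\,\mu(d\xi)\le C'/t.
\]
Put $R=\min\{t,L\}^c$, with $c>0$ a small absolute constant. As before we may assume that $R\ge e^{2\l}$. Let $p$ be the density of the marginal of the signed measure $f\mu$ on $B_{R+1}$. Then $\|p\|\le C'$, and the Cauchy--Schwarz inequality gives $\Delta_R(p)\le C'R\sqrt{z/t}$. For small enough $c$ we obtain $R^C\Delta_R(p)\le C't^{-1/4}$. Since $c/(4\l^{26})\ge\eta$, Lemma~\ref{power} proves (c).\qed

\section{Throughput starvation}\label{s7}
We return to a dense network, so that $z=e^\l$.

\subsection{Proof of Theorem~\ref{t1}}
For a probability distribution $m$ on $\Omega$ and a user $w$, define
\[
\mathcal E_w(m):=\sum_{\o:\,w\text{ unblocked}}\Big(\sqrt{\nu\,m(\o)}-\sqrt{m(\o\cup w)}\Big)^2.
\]
Then $\sum_w\mathcal E_w(m)$ is the Dirichlet form of the activity process evaluated at $\sqrt{m/\pi}$. Put $R=\exp(\l+\l^{26})$, and let $\mathcal E^{v}(m)$ be the sum of $\mathcal E_w(m)$ over the users $w$ within distance $2R$ of $v$.

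\begin{lem}\label{local}
If $\mathcal E^v(m)\le h_0$, then $z\,m(v\text{ is unblocked})\ge(1-\varepsilon)\rho_*$.
\end{lem}
\begin{proof}
Take the position of $v$ as the origin. Sample $\o$ from $m$, and let $\xi$ consist of one independent uniform point from the cell of each active user. The density of $\xi$ on the torus is $p(\xi)=m(\o)/\prod_{w\in\o}a_w$. Its points are more than $1/2$ apart.

\textit{The defect is small.} For $y$ in the cell of $w$, let $\chi'(y,\xi)$ indicate that $w$ is unblocked. Then
\begin{align*}
\int\!\!\int_{\text{cell of }w}\Big|p(\xi\cup y)-\frac\nu{a_w}\chi'(y,\xi)p(\xi)\Big|\,dy\,d\xi
&=\sum_{\o:\,w\text{ unblocked}}|m(\o\cup w)-\nu\,m(\o)|\\
&\le\sqrt{\mathcal E_w(m)}\,\sqrt{2\nu+2m(w\text{ is active})}.
\end{align*}
By the Cauchy--Schwarz inequality, the sum over the cells meeting $B_R$ is at most $CR\sqrt{zh_0}$. Next, $|\nu/a_w-z|\le zh$. Also $\chi'=\chi$ unless the distance from $y$ to $\xi$ is within $3h$ of one, and such points $y\in B_R$ cover an area at most $CR^2h$. Hence the marginal of $p$ on $B_{2R}$, viewed in the plane, has defect
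\[
\Delta:=\Delta_R(p|_{B_{2R}})\le CzR^2\sqrt{h_0}\le\exp(-\l^{27}).
\]

\textit{Some nearby location is well served.} Let $U$ be the square of side $\l$ centered at the origin. Consider the Gibbs measure in $U$ with any boundary condition, and let $Z(z)$ be its normalizing constant. A triangular lattice of spacing $1+1/\l$ has $n\ge(1-C/\l)\rho_*\l^2$ points in $U$ at distance at least $2$ from $\partial U$. Choosing one point within $1/(3\l)$ of each gives an admissible configuration. Thus $Z(z)\ge(z/(3\l^2))^n$, while $Z(1)\le e^{\l^2}$. Since $\log Z$ is convex in $\log z$, the mean number of points in $U$ is at least
\[
\frac{\log Z(z)-\log Z(1)}\l\ge\Big(1-\frac{C\log\l}\l\Big)\rho_*\l^2.
\]
By Lemma~\ref{dlr}, the same bound holds under $\P$, with a larger $C$. On the other hand,
\[
\E|\xi\cap U|\le z\int_U\P(\chi(y,\xi)=1)\,dy+\Delta.
\]
So some $y\in U$ satisfies $z\P(\chi(y,\xi)=1)\ge(1-C\l^{-1}\log\l)\rho_*$.

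\textit{The origin is well served.} Apply Proposition~\ref{shift} with $r=e^\l$, $A=\{\chi(y,\xi)=1\}$ and $u=-y$. It gives
\[
z\P(\chi(0,\xi)=1)\ge(1-2/\l)\,z\P(A)-2e^{-\l}.
\]
If $\chi(0,\xi)=1$ and $v$ is blocked, then $\xi$ has a point in $B_{1+3h}\setminus B_1$. This has probability at most $Czh+\Delta$, which is negligible.
\end{proof}

We turn this into a statement about trajectories by the Feynman--Kac argument used for hydrodynamic limits~\cite{KL}. Put
\[
F_v=1-\varepsilon-\frac z{\rho_*}\ind{v\text{ is unblocked}},\qquad Y_v=\int_0^tF_v(X(s))\,ds=(1-\varepsilon)t-S_v(t).
\]
Since $F_v\le1$, Lemma~\ref{local} shows that $h_0\,m(F_v)\le\mathcal E^v(m)$ for every $m$.

Let $W$ be a set of users at mutual distances above $4R$. For $W'\subset W$ and every $m$,
\[
h_0\sum_{v\in W'}m(F_v)\le\sum_{w\in V}\mathcal E_w(m).
\]
By the variational principle, the generator plus the potential $h_0\sum_{v\in W'}F_v$ has no positive eigenvalue in $L^2(\pi)$. Hence $\E_\pi\exp(h_0\sum_{v\in W'}Y_v)\le1$. Summing over $W'$ gives
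\[
\E_\o\exp\Big(h_0\sum_{v\in W}Y_v^+\Big)\le\frac1{\pi(\o)}\E_\pi\exp\Big(h_0\sum_{v\in W}Y_v^+\Big)\le\frac{2^{|W|}}{\pi(\o)}.
\]
The normalizing constant of $\pi$ is at most $e^{\nu|V|}$, and $|\o|\le2L^2$. So $\log(1/\pi(\o))\le L^2(z+2\log\rho)$. Jensen's inequality now yields
\[
\sum_{v\in W}\E_\o Y_v^+\le h_0^{-1}\big(|W|+L^2(z+2\log\rho)\big).
\]
Each user has at most $C\rho R^2$ users within distance $4R$. A greedy coloring therefore partitions $V$ into at most $C\rho R^2$ such sets $W$. Summing over them and dividing by $|V|=\rho L^2$ gives the bound
\[
Ch_0^{-1}R^2(z+\log\rho)\le\exp(\l^{29})\log\rho.\qed
\]

\subsection{Proof of Theorem~\ref{t2}}
We start the network in a tightly compressed crystal. Put
\[
b=z^{1/25},\qquad\d=b^{-3},\qquad t=b^{1/4}=z^{1/100}.
\]
Choose $\lfloor L/b\rfloor^2$ disjoint square blocks of side $b$, and place a triangular lattice of spacing $1+\d$ in each. We describe one block. Its \textit{sites} are the lattice points at distance at least $1$ from its boundary. A site is \textit{inner} if this distance is at least $10$, and \textit{outer} otherwise. There are $n\le2b^2$ inner sites. The Voronoi hexagon of a site lies within distance $0.6$ of it.

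Fix a user within $2h$ of each outer site. A \textit{crystal} is an independent set consisting of these users and of one user within $b^{-7/4}$ of each inner site. Crystals exist because $\d>4h$, and crystals in different blocks do not conflict. We start $X$ from independent uniform crystals in all blocks. It suffices to prove the bound for this random initial state.

\textit{Crystals are rigid.} Let $u_i$ be the displacement of the user at site $i$. For neighbors $i$ and $j=i+(1+\d)e$, define
\[
f(w):=|(1+\d)e+w|^2-1.
\]
We have $f(u_j-u_i)>0$ and $|u_j-u_i|^2\le\d$, so $e\cdot u_i\le e\cdot u_j+2\d$. Following the row to an outer site gives $e\cdot u_i\le4b\d+2h$. This holds for all six lattice directions $e$, and hence $|u_i|\le5b^{-2}$.

An occupied site blocks its whole hexagon. Suppose that only the inner site $i$ is vacant, and consider a user at displacement $w$ in its hexagon. Some lattice direction $e$ makes an angle of at most $\pi/6$ with $w$, and then $|w-e|\le1-|w|/2$. The neighbor in direction $e$ therefore blocks this user unless $|w|\le11b^{-2}$. In particular, activating any unblocked user of the hexagon restores a crystal.

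\textit{Most crystals have some slack.} Put $s=b^{-6}$ and $g=s\d/5$. Call a crystal \textit{loose} if all its gaps exceed $g$. Let $\mathcal K\subset\R^{2n}$ be the set of displacement vectors obtained from crystals by replacing each inner user by a point of its cell. Take the displacements of outer sites to be zero. On $\mathcal K$, the relative displacement $w$ of an inner site and a neighbor satisfies $f(w)\ge-Ch$ and $|w|\le12b^{-2}$. Hence
\[
f((1-s)w)=(1-s)f(w)+sf(0)-s(1-s)|w|^2\ge s\d.
\]
It follows that for each element of $(1-s)\mathcal K$, the owners of the corresponding cells form a loose crystal together with the outer users. Comparing volumes, the fraction of crystals that are loose is at least
\[
(1-s)^{2n}\Big(\frac{1-h}{1+h}\Big)^n\ge1-Cb^{-4}.
\]

\textit{A block with a frozen boundary stays crystalline.} Let $\widetilde X$ be the activity process of the users in the inner hexagons, with the outer users kept active forever. It has the same initial crystal as $X$. Say that $\widetilde X$ \textit{fails} when a user deactivates while an inner site is vacant.

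Until failure, each step empties a uniformly chosen inner site and refills it uniformly among the possible completions to a crystal. Such steps preserve the uniform distribution. So, on the event of no earlier failure, the law of the crystal before each step is dominated by the uniform one.

If a user leaves a loose crystal, all users within distance $g$ of it become unblocked. The vacancy is then filled at rate at least $zg^2=b^7/25$. Thus each step is the first to fail with probability at most $Cb^{-4}+25nb^{-7}\le Cb^{-4}$. The expected number of steps by time $t$ is at most $nt\le2b^{9/4}$. Distinguishing whether there are more than $b^3$ steps, we find that $\widetilde X$ fails by time $t$ with probability at most $Cb^{-3/4}$.

\textit{The boundary is not felt in the interior.} Drive $X$ and $\widetilde X$ by the same activation and deactivation clocks. An inner site is \textit{infected} from the first time the two processes differ in its hexagon. Outer sites are infected from the start.

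Before failure, an inner site can become infected only while it is vacant, and only if a site within distance $3$ is already infected. Vacancy periods do not overlap before failure. Suppose that a site at distance at least $\sqrt b/2$ from the boundary is infected before failure and by time $t$. Then there is a path of $m=\lfloor\sqrt b/10\rfloor$ inner sites, with steps of length at most $3$, at which $\widetilde X$ has deactivations at increasing times. Before failure each site has deactivations at rate at most one. The probability of such a path is therefore at most $nC^mt^m/m!\le1/b$.

Consequently, with probability at least $1-Cb^{-3/4}$, the following holds in the block. Every user at distance at least $\sqrt b$ from the boundary, and more than $11b^{-2}$ from the lattice, is blocked in $X$ throughout $[0,t]$. The remaining users, including those outside all blocks, form a fraction at most $C(b^{-1/2}+b/L)$. The expected fraction of users that are ever unblocked is thus at most $Cb^{-1/2}\le z^{-1/100}$.\qed

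\section{Conclusions}\label{s8}
In dense planar networks, aggressive activation can starve almost all users for a time polynomial in $z$. Unlike on complete partite graphs, enlarging the network cannot prolong starvation beyond the bound in~\eqref{two}. The reason is that a planar packing drifts, and the same mechanism forces positional correlations of hard disks to decay at least algebraically.

The two sides of~\eqref{two} do not match. Harmonic elasticity, with elastic moduli of order $(\log z)^2$, suggests that the true exponent in Theorem~\ref{t3} is of order $(\log z)^{-2}$ at the first Bragg vector, and that $\log\ts$ is of order $(\log z)^2$. We have not proved either prediction. Theorem~\ref{t1} concerns the average over users, and it requires densities far above those met in practice. We make no claim about mixing times, which may be governed by the orientation of the packing rather than by its position.

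\appendix
\section{Proof of Lemma~\ref{dlr}}\label{aA}
Write a configuration as $\zeta\cup\sigma$, with $\zeta$ outside $U$ and $\sigma=\{y_1,\dots,y_n\}\subset U$. Put $q(\zeta\cup\sigma)=w(\sigma\mid\zeta)p(\zeta)$. Both $p$ and $q$ vanish unless $n\le n_U:=C|U|$. With $\sigma_j=\{y_1,\dots,y_j\}$ we have
\[
w(\sigma\mid\zeta)=\prod_{j=1}^nz\chi(y_j,\zeta\cup\sigma_{j-1}).
\]
Telescoping gives
\[
|p-q|(\zeta\cup\sigma)\le\sum_{j=1}^nz^{n-j}\big|p(\zeta\cup\sigma_j)-z\chi(y_j,\zeta\cup\sigma_{j-1})p(\zeta\cup\sigma_{j-1})\big|.
\]
Let $d_j$ be the integral of the $j$-th absolute value over $\zeta$ and $y_1,\dots,y_j\in U$, divided by $(j-1)!$. Then $\sum_jd_j\le\Delta_R(p)$. Since $(j-1)!/n!\le1/(n-j)!$,
\[
\|p-q\|\le\sum_jd_j\sum_{i\le n_U}\frac{(z|U|)^i}{i!}\le e^{C\l|U|}\Delta_R(p).
\]
For each $\zeta$, both $p^U$ and $q$ are multiples of $w(\cdot\mid\zeta)$, and $p^U$ has the same integral over $\sigma$ as $p$. Hence $\|p^U-q\|\le\|p-q\|$, and the triangle inequality finishes the proof.\qed

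\section{Proof of Lemma~\ref{slow}}\label{aB}
Put $a=g/10$. For $\xi\in H$, let $\xi^*$ be obtained by adding an independent uniform vector from $[-a,a]^2$ to each point in $B_R$. Define $O(\xi):=\E|p(\xi^*)-p(\xi)|$. We first show that
\begin{equation}\label{osc}
\int_HO(\xi)\,d\xi\le2\Delta.
\end{equation}
Write $d(\zeta,y)=|p(\zeta\cup y)-z\chi(y,\zeta)p(\zeta)|$. Fix the number $n$ of points in $B_R$ and their displacement vectors, and move the points one at a time. By the definition of $H$, they stay in $B_R$ and keep positive gaps. If one point moves from $y$ to $y'$ while the others form $\zeta$, then $\chi(y,\zeta)=\chi(y',\zeta)=1$. So
\[
|p(\zeta\cup y')-p(\zeta\cup y)|\le d(\zeta,y')+d(\zeta,y).
\]
Each intermediate configuration is a fixed translate of the original in $\R^{2n}$. Each of the resulting $2n$ terms therefore integrates to at most $\Delta^{(n)}/n$, where $\Delta^{(n)}$ is the contribution to $\Delta$ from configurations $\zeta$ with $n-1$ points in $B_R$. Averaging over the displacements and summing over $n$ proves~\eqref{osc}.

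Suppose next that $\xi,\xi'\in H$ agree outside $B_R$, and that their $n$ points inside can be matched within distance $a/(2n)$. The cubes of side $2a$ around them in $\R^{2n}$ share a fraction at least $(1-1/(4n))^{2n}\ge1/2$ of their volume. Averaging the triangle inequality over the intersection gives
\[
|p(\xi)-p(\xi')|\le2O(\xi)+2O(\xi').
\]

Since $n\le CR^2$, this applies to $\Phi_{t_j}\xi$ and $\Phi_{t_{j+1}}\xi$, where $t_j=js/M$ and $M=\lceil R^7\rceil$. Lemma~\ref{map} and the assumption $J_t\ge1/3$ then yield
\[
\int_E|p(\Phi_s\xi)-p(\xi)|\,d\xi\le4\sum_{j=0}^M\int_EO(\Phi_{t_j}\xi)\,d\xi\le12(M+1)\int_HO(\xi)\,d\xi\le R^8\Delta.\qed
\]
\end{document}
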